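# A Capacity Criterion for Viscosity Approximation Methods for Equilibrium Problems and Nonexpansive Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Wong found a common solution of an equilibrium problem and a semigroup fixed point problem by a viscosity scheme that evaluates the semigroup at one time $l_n$ per step. They assumed uniform asymptotic regularity. We study their scheme for arbitrary continuous one-parameter nonexpansive semigroups in Hilbert space, keeping their bounds on the relaxation and resolvent parameters. Given $0<a_n\le1$, we prove that a capacity condition on $\{l_n\}$ and $\{a_n\}$ gives strong convergence for all consistent problems and all nonsummable viscosity weights $\alpha_n=o(a_n)$. For rationally independent times the condition is also necessary. For times of power growth with exponent in $(0,1)$, under the same independence, we find the sharp decay exponent of the weights. It is strictly larger than the one for finite-dimensional problems.

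**Mathematics Subject Classification.** 47H20, 47H09, 47J25, 49J40.

**Keywords:** Viscosity approximation; Equilibrium problem; Nonexpansive semigroup; Capacity; Spectral measure.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. For $\Phi:C\times C\to\mathbb R$, we write $EP(\Phi)$ for the set of $x\in C$ with
$$\Phi(x,y)\ge0,\quad\forall y\in C.\tag{1.1}$$
Every bifunction below has the usual four properties:

(A1) $\Phi(x,x)=0$;

(A2) $\Phi(x,y)+\Phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;

(A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

A *semigroup* is a family $\Gamma=\{T_t:t\ge0\}$ of nonexpansive self-mappings of $C$ with $T_0=\mathrm{id}$, $T_{s+t}=T_sT_t$, and continuous orbits. Its common fixed point set is $F=F(\Gamma)$. A *problem* is a quadruple $(H,C,\Gamma,\Phi)$ with $\Omega:=F\cap EP(\Phi)\ne\emptyset$.

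Combining the methods of Takahashi and Takahashi [17] and Yao and Noor [18], Ceng and Wong [4] proposed the scheme
$$\begin{cases}\Phi(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT_{l_n}u_n,\quad n\ge1.\end{cases}\tag{1.2}$$
Here $x_1\in C$, $l_n\ge0$, and $f:C\to C$ is a contraction. We call $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $r_n>0$ *admissible* if $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and
$$0<\liminf\beta_n\le\limsup\beta_n<1,\qquad\liminf r_n>0.\tag{1.3}$$
Their theorem allows more general index sets. In our setting it reads as follows.

**Theorem 1.1.** See Ceng and Wong [4, Theorem 3.1]. Let the parameters be admissible, with $r_{n+1}-r_n\to0$ and $l_n\to\infty$. Suppose that
$$\lim_{t\to\infty}\ \sup_{s\ge0}\ \sup_{x\in\widetilde C}\|T_sT_tx-T_tx\|=0\tag{UARC}$$
for each bounded $\widetilde C\subset C$. Then $x_n$ and $u_n$ converge strongly to the unique $z$ with $z=P_\Omega f(z)$.

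Condition (UARC) makes every orbit converge in norm, so it excludes even a plane rotation. One can avoid it by replacing $T_{l_n}$ with an integral mean, as in [5], or by using two fixed times, since $F=F(T_1)\cap F(T_{\sqrt2})$ by Suzuki [15]. One can also use an implicit scheme.

**Theorem 1.2.** See Suzuki [14]. Let $F\ne\emptyset$, $u\in C$, $0<\alpha_n<1$, $0<l_n\to0$ and $\alpha_n/l_n\to0$. Then the solutions of $x_n=\alpha_nu+(1-\alpha_n)T_{l_n}x_n$ converge strongly to $P_Fu$.

For this implicit scheme, necessary and sufficient parameter conditions were found by Akiyama and Suzuki [1]; see also [10]. For a single mapping combined with an equilibrium resolvent, Sulaver [13] recently found sharp relations between $\alpha_n$ and a vanishing $r_n$.

We ask which times and weights make (1.2) itself converge for every problem. Let $a=\{a_n\}\subset(0,1]$. Call $\{l_n\}$ *$a$-universal* if the conclusion of Theorem 1.1 holds for every problem, contraction and starting point, and all admissible parameters with $\alpha_n/a_n\to0$.

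For $\theta\in\mathbb R\setminus\{0\}$, $g:\mathbb N\to[0,1]$ and $E\subset\mathbb N$, put
$$V_n(\theta)=|e^{i\theta l_n}-1|^2,\qquad\mathcal E_\theta(g)=\sum_n\big(|g_{n+1}-g_n|^2+V_n(\theta)g_n^2\big),$$
$$\operatorname{cap}_\theta(E)=\inf\{\mathcal E_\theta(g):g=1\text{ on }E\},\qquad a(E)=\sum_{n\in E}a_n.$$
This is a discrete form of the capacities used for Schrödinger operators [11]. Our condition is
$$\operatorname{cap}_\theta(E)<\infty\ \Longrightarrow\ a(E)<\infty,\qquad\forall\theta\ne0,\ \forall E\subset\mathbb N.\tag{CAP}$$

We prove that (CAP) implies $a$-universality for arbitrary times. It is equivalent to $a$-universality when the times are rationally independent, that is, linearly independent over $\mathbb Q$.

The potential $V_n$ measures how strongly step $n$ damps a rotation of frequency $\theta$. The gradient term appears because the equilibrium step can move the iterate out of that frequency and later return it. For this reason, tests on rotations, or even on all finite-dimensional problems, do not decide convergence (Corollary 3.2).

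Two ingredients have antecedents. The asymptotically isometric behavior of nonexpansive orbits and the averaging arguments in Lemmas 2.4 and 2.5 come from nonlinear ergodic theory [2, 3, 7]. Steering a vector by many small projections is the mechanism of the Zeno effect [12] and of divergent products of projections [9].

The symbol $\rightharpoonup$ denotes weak convergence. Intervals of indices consist of consecutive integers.

## 2. Preliminaries

We write $S_rx$ for the solution $u$ of the first line of (1.2) with data $r,x$.

**Lemma 2.1.** See [6] and [4, Step 5]. The mapping $S_r:H\to C$ is well defined, $EP(\Phi)$ is closed and convex, and
$$\|S_rx-p\|^2\le\|x-p\|^2-\|x-S_rx\|^2,\quad\forall p\in EP(\Phi).$$
If $\inf r_j>0$, $y_j\rightharpoonup w$ and $y_j-S_{r_j}y_j\to0$, then $w\in EP(\Phi)$.

**Lemma 2.2.** Kronecker's Theorem. If $2\pi,\varphi_1,\dots,\varphi_m$ are rationally independent, then for each $N_0$ the points $(e^{iN\varphi_1},\dots,e^{iN\varphi_m})$, with integers $N\ge N_0$, are dense in the $m$-torus.

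**Lemma 2.3.** For fixed $\theta\ne0$, the following are equivalent.

(i) Some set $E$ has $\operatorname{cap}_\theta(E)<\infty$ and $a(E)=\infty$.

(ii) There are sets $E_j$ with $\sup_j\operatorname{cap}_\theta(E_j)<\infty$ and $\sup_ja(E_j)=\infty$.

(iii) For all $\delta>0$ and $N\in\mathbb N$ there is a finitely supported $g:\mathbb N\to[0,1]$, vanishing on $[1,N]$, with
$$\sum_n|g_{n+1}-g_n|^2+\sum_{g_n>0}V_n(\theta)<\delta,\qquad a\{n:g_n=g_{n+1}=1\}>1/\delta.$$

**Proof.** Clearly (i) implies (ii). Adding functions from (iii) with $\delta=2^{-j}$ and separated supports gives (i).

Assume (ii). There is $K$ such that, for every integer $m$, some $h:\mathbb N\to[0,1]$ has $\mathcal E_\theta(h)\le K$ and $a\{h=1\}\ge N+3m(m+1)$. Beyond $N$, choose $3m$ consecutive intervals, each meeting $\{h=1\}$ in $a$-mass between $m$ and $m+1$. Each has at least $m$ points. Group them into $m$ consecutive triples. One triple contributes at most $K/m$ to $\mathcal E_\theta(h)$. Let $J$ be its middle interval and put
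$$\tilde h_n=\min\{h_n,(1-\operatorname{dist}(n,J)/m)_+\}.$$
Then $\mathcal E_\theta(\tilde h)\le(K+2)/m$ and $a\{\tilde h=1\}\ge m$.

Take $g=\min\{1,(3\tilde h-1)_+\}$. The first quantity in (iii) is at most $9(K+2)/m$. For large $m$, $\tilde h_n=1$ implies $\tilde h_{n+1}\ge2/3$, and hence $g_n=g_{n+1}=1$. □

In the rest of this section $F\neq\emptyset$. For a bounded random vector $\zeta$, write $\operatorname{Var}\zeta=\mathbb E\|\zeta-\mathbb E\zeta\|^2$. The total mass of a measure $\sigma$ is $\|\sigma\|$.

**Lemma 2.4.** For each $v\in C$ there is a finite Borel measure $\sigma_v$ on $\mathbb R\setminus\{0\}$ such that, for every random variable $X\ge0$,
$$\operatorname{Var}(T_{t+X}v)\ \downarrow\ \int\big(1-|\mathbb Ee^{i\theta X}|^2\big)\,d\sigma_v(\theta)\qquad(t\to\infty).\tag{2.1}$$
In particular, for $p\in F$,
$$\|\mathbb ET_Xv-p\|^2\le\|v-p\|^2-\|\sigma_v\|+\int|\mathbb Ee^{i\theta X}|^2\,d\sigma_v(\theta).\tag{2.2}$$

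**Proof.** Both $\|T_tv-p\|$ and $\|T_{t+h}v-T_tv\|$ are nonincreasing in $t$. Hence
$$\rho(h)=\lim_{t\to\infty}\langle T_{t+h}v-p,T_tv-p\rangle$$
exists for every real $h$. This function is even and positive definite. It is continuous because $2(\rho(0)-\rho(h))\le\|T_{|h|}v-v\|^2$.

Represent $\rho$ by Bochner's theorem and delete the atom at zero to obtain $\sigma_v$. Then $\|T_{t+h}v-T_tv\|^2$ decreases to $\int|e^{i\theta h}-1|^2d\sigma_v$. Formula (2.1) follows from $\operatorname{Var}\zeta=\frac12\mathbb E\|\zeta-\zeta'\|^2$, where $\zeta'$ is an independent copy. Finally,
$$\|\mathbb ET_Xv-p\|^2=\mathbb E\|T_Xv-p\|^2-\operatorname{Var}(T_Xv),$$
which gives (2.2). □

The next lemma finds one fixed orbit that stays correlated with a sequence of nearly periodic orbits.

**Lemma 2.5.** Let $D$ be dense in $C$. Suppose that $y_j\in C$, $y_j\rightharpoonup w\notin F$, $R_j\to\infty$ and $\|T_{R_j}y_j-y_j\|\to0$. Then there are $p\in F$ and $c>0$ with the following property. For every $\varepsilon>0$ there are $v\in D$ and $t_0\ge0$ such that
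$$\|v-p\|^2-\|\sigma_v\|\le\varepsilon^2\tag{2.3}$$
and, for infinitely many $j$,
$$\langle T_ty_j-p,\,T_{t-t_0}v-p\rangle\ge c,\qquad t_0\le t\le R_j.\tag{2.4}$$

**Proof.** Form the Hilbert ultrapower of $H$ along a free ultrafilter. Its orthogonal projection $Q$ onto $H$ sends a bounded sequence to its weak ultralimit. Let $y(t)$ be the class of $(T_ty_j)_j$, and let $w(t)=Qy(t)\in C$. Thus $w(0)=w$.

For $0\le h\le R_j$, nonexpansiveness gives
$$0\le\|T_sy_j-T_ty_j\|-\|T_{s+h}y_j-T_{t+h}y_j\|\le2\|T_{R_j}y_j-y_j\|.$$
So $\|y(s+h)-y(t+h)\|$ does not depend on $h$. Likewise, $\|y(t)-q\|$ does not depend on $t$ when $q\in F$. Therefore $\|\mathbb Ey(t+X)-q\|$ does not depend on $t$ for any finitely valued $X\ge0$.

Fix $q\in F$. Let $\bar y$ be the point of $\overline{\operatorname{co}}\{y(t):t\ge0\}$ nearest to $q$, and put $p=Q\bar y\in C$. Every $\zeta$ in this hull satisfies $\|\zeta-\bar y\|^2\le\|\zeta-q\|^2-\|\bar y-q\|^2$. Hence, for each $\delta>0$, some finitely valued $X\ge0$ satisfies
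$$\sup_{t\ge0}\|\mathbb Ew(t+X)-p\|\le\delta.\tag{2.5}$$

For $v\in C$ and $q\in F$, the inequality $\|y(t+s)-T_sv\|\le\|y(t)-v\|$ can be written as
$$\|w(t+s)-T_sv\|^2-\|w(t+s)-q\|^2\le\|w(t)-v\|^2-\|w(t)-q\|^2.\tag{2.6}$$
Each side is affine in the value of $w(\cdot)$. Take $v=p$, average over $t=X$, and let $\delta\to0$. We obtain $\|p-T_sp\|^2\le0$, so $p\in F$.

Translate so that $p=0$, and use (2.6) with $q=0$. The choice $v=w(t)$ shows that $\|w(t)\|$ is nondecreasing. Its limit $b$ is positive because $w\notin F$. Given $0<\delta<b/2$, choose $t_0$ and $v\in D$ with
$$\|w(t_0)-v\|^2+b^2-\|w(t_0)\|^2<\delta^2.$$
By (2.6), $\|w(t_0+s)-T_sv\|\le\delta$ for all $s\ge0$. Thus $\|v\|\le b+\delta$, while (2.1) and (2.5) give
$$\|\sigma_v\|\ge\lim_s\operatorname{Var}(T_{s+X}v)\ge(b-\delta)^2-4\delta^2.$$
This proves (2.3) when $\delta$ is small.

For $t_0\le t\le R_j$, we have
$$2\langle T_ty_j,T_{t-t_0}v\rangle\ge\|T_{R_j}y_j\|^2-\|T_{t_0}y_j-v\|^2.$$
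The ultralimit of the right side is $\|w(t_0)\|^2-\|w(t_0)-v\|^2>b^2/2$. So (2.4) holds with $c=b^2/4$. □

We now come to the main estimate. It converts nonlinear displacements along a short path into displacements of rotations. The sequence in it need not come from an iteration.

**Lemma 2.6.** Let $\{x_n\}\subset C$ be bounded, and let $d_n>0$ satisfy
$$d_n\ge\max\{\|x_{n+1}-x_n\|,\ \|T_{l_n}x_n-x_n\|\}.$$
Let $E\subset\mathbb N$, and suppose that no weak cluster point of $\{x_n\}_{n\in E}$ belongs to $F$. Then there are a probability measure $\sigma$ on $\mathbb R\setminus\{0\}$ and $\eta>0$ such that
$$\sigma\Big\{\theta:\sum_{k\in I}V_k(\theta)\le\frac1\eta\sum_{k\in I}d_k^2\Big\}\ge\eta\tag{2.7}$$
for every finite interval $I$ that contains some $n\in E$ with $n\ge1/\eta$ and satisfies $\sum_{k\in I,\,k<\max I}d_k\le\eta$.

**Proof.** Replace $C$ by the smallest closed convex invariant set containing the $x_n$ and one point of $F$. This set is separable. Let $D$ be a countable dense subset. Let $\sigma$ be a probability measure formed as a combination, with positive coefficients, of the point mass at $1$ and the measures $\sigma_v$, $v\in D$.

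Suppose that (2.7) fails along a sequence $\eta\to0$, with corresponding $I$ and $n$. All limits below refer to this sequence. We may assume $x_n\rightharpoonup w\notin F$.

*Step 1. The point $x_n$ has a long approximate period.* Put
$$\Delta=\sum_{k\in I}d_k^2,\qquad I'=\{k\in I:d_k\le\eta^{1/4}\},\qquad V=\sum_{k\in I'}V_k.$$
For small $\eta$ we have $\sum_{I\setminus I'}V_k\le4\eta^{-1/2}\Delta\le\Delta/(2\eta)$. Hence
$$\sigma\{\theta:V(\theta)\le\Delta/(2\eta)\}<\eta.\tag{2.8}$$
Since $\sigma\{1\}>0$, eventually $\sum_{I'}l_k^2\ge V(1)>\Delta/(2\eta)$. Therefore
$$\Lambda:=\max_{k\in I'}l_k/d_k\ge(2\eta)^{-1/2}.$$
For a maximizing index $k_*$, put $R=\lceil\eta^{1/4}/d_{k_*}\rceil\,l_{k_*}$. Then $R\ge\eta^{1/4}\Lambda\to\infty$. Since $\|x_n-x_{k_*}\|\le\eta$, we get
$$\|T_Rx_n-x_n\|\le2\eta^{1/4}+2\eta,\qquad l_k/R\le\eta^{-1/4}d_k\quad(k\in I').\tag{2.9}$$

Apply Lemma 2.5 and translate so that $p=0$. Let $B=\sup_k\|x_k\|$, and choose $\varepsilon>0$ with $B\varepsilon<c$. Fix the corresponding $v$ and $t_0$, and pass to a subsequence on which (2.4) holds.

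*Step 2. A random shift hardly changes the orbit of $x_n$.* In $L^2(\mathbb R,dt/R;H)$, let $(\tau_hG)(t)=G(t+h)$. Put $\chi(s)=(\min\{s,1-s\})_+$ and
$$G_k(t)=\chi(t/R)\,T_tx_k,$$
with $G_k(t)=0$ for $t<0$. Nonexpansiveness and $\|\chi'\|_2=1$ give
$$\|G_{k+1}-G_k\|\le d_k,\qquad\|\tau_{l_k}G_k-G_k\|\le d_k+Bl_k/R.$$

Let $m_k(\theta)$ be the norm of the Fourier transform of $G_k$, normalized so that Plancherel's identity holds with $d\theta$. Let $m=\min_{k\in I}m_k$. Then
$$\|m_n-m\|_2\le\sum_{k\in I,\,k<\max I}\|m_{k+1}-m_k\|_2\le\eta,$$
and, by (2.9),
$$\int Vm^2\,d\theta\le\sum_{k\in I'}\|\tau_{l_k}G_k-G_k\|^2\le(1+B\eta^{-1/4})^2\Delta.$$

Put $\lambda=\eta^{3/4}/\Delta$ and $Z=\sum_{k\in I'}(N_k-N_k')l_k$, where all $N_k,N'_k$ are independent Poisson variables of mean $\lambda$. Then
$$\mathbb Ee^{i\theta Z}=e^{-\lambda V(\theta)},\qquad\mathbb EZ^2=2\lambda\sum_{I'}l_k^2\le2\eta^{1/4}R^2.\tag{2.10}$$
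The operator $A=\mathbb E\tau_Z$ is self-adjoint. Since $1-e^{-s}\le\min\{1,\sqrt s\}$,
$$\|AG_n-G_n\|=\|(1-e^{-\lambda V})m_n\|_2\le\eta+\eta^{3/8}(1+B\eta^{-1/4})\to0.\tag{2.11}$$

*Step 3. The same shift nearly averages the orbit of $v$ to zero.* Let $Y(t)=T_{t-t_0}v$ on $[t_0,R]$, and $Y=0$ elsewhere. By (2.4) and $\int\chi=1/4$, we have $\liminf\langle G_n,Y\rangle\ge c/4$.

Fix $s\in(0,1)$ and let $X=(sR+Z-t_0)_+$. By (2.10), $sR+Z\in[t_0,R]$ with probability tending to one. Hence
$$AY(sR)-\mathbb ET_Xv\to0,\qquad|\mathbb Ee^{i\theta X}|\le e^{-\lambda V(\theta)}+o(1)$$
uniformly in $\theta$. By (2.8), $\lambda V>\eta^{-1/4}/2$ outside a set of $\sigma$-measure less than $\eta$. Since $\sigma_v$ is bounded by a multiple of $\sigma$, (2.2) and (2.3) give $\limsup\|AY(sR)\|\le\varepsilon$.

Integrating in $s$, with the bound $\|AY(sR)\|\le\|v\|$, we obtain
$$\limsup\langle G_n,AY\rangle\le B\varepsilon/4<c/4.$$
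But $\langle G_n,AY-Y\rangle=\langle AG_n-G_n,Y\rangle\to0$ by (2.11). This is a contradiction. □

**Lemma 2.7.** In the setting of Lemma 2.6, let $W_j$ be finite intervals with
$$\sup_j\sum_{k\in W_j}d_k^2<\infty,\qquad a(E\cap W_j)\to\infty.$$
Then there are $\theta\ne0$ and sets $E_j\subset E\cap W_j$ with
$$\sup_j\operatorname{cap}_\theta(E_j)<\infty,\qquad\limsup_j\frac{a(E_j)}{a(E\cap W_j)}>0.$$

**Proof.** We may delete from $E$ the finitely many $n<1/\eta$. Put $\pi_k=\sum_{m<k}d_m$. For $n\in E\cap W_j$, let
$$I_{j,n}=\{k\in W_j:|\pi_k-\pi_n|\le\eta/2\}.$$
Let $E_j(\theta)$ consist of those $n$ for which $\sum_{I_{j,n}}V_k(\theta)\le\eta^{-1}\sum_{I_{j,n}}d_k^2$. The ratio $a(E_j(\theta))/a(E\cap W_j)$ lies in $[0,1]$, and its $\sigma$-integral is at least $\eta$ by (2.7). By the reverse Fatou lemma, its upper limit is positive at some $\theta\ne0$. Put $E_j=E_j(\theta)$.

If $E_j\neq\emptyset$, define
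$$g_k=\max_{n\in E_j}(1-2|\pi_k-\pi_n|/\eta)_+\quad(k\in W_j),$$
and $g_k=0$ otherwise. Its support is covered by the intervals $I_{j,n}$, $n\in E_j$. A minimal subfamily with the same union covers each index at most twice. Counting also the two boundary edges of $W_j$, we find
$$\operatorname{cap}_\theta(E_j)\le\mathcal E_\theta(g)\le2+\Big(\frac4{\eta^2}+\frac2\eta\Big)\sum_{k\in W_j}d_k^2.\qquad\square$$

## 3. Strong Convergence Theorem

**Theorem 3.1.** Let $l_n\ge0$ and $0<a_n\le1$.

(1) If (CAP) holds, then $\{l_n\}$ is $a$-universal. That is, for every problem, contraction and starting point, and all admissible parameters with $\alpha_n=o(a_n)$, the sequences in (1.2) converge strongly to $z=P_\Omega f(z)$.

(2) If (CAP) fails and the $l_n$ are rationally independent, then $\{l_n\}$ is not $a$-universal. There is then an example with admissible parameters and $\alpha_n=o(a_n)$ in which $\{x_n\}$ does not converge weakly. In it, $\Gamma$ is a periodic semigroup of linear isometries, $EP(\Phi)$ is a closed subspace, and $f$ is constant.

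**Proof.** Steps 1–3 prove (1), and Steps 4–6 prove (2). The letter $K$ denotes constants independent of the indices.

*Step 1. Energy estimates.* Let $1-\mu<1$ be the contraction constant of $f$. Induction gives
$$\|x_n-z\|\le\max\{\|x_1-z\|,\|f(z)-z\|/\mu\}.$$
Put $s_n=\|x_n-z\|^2$ and $h_n=\langle f(z)-z,x_{n+1}-z\rangle$. Since
$$\|x_{n+1}-z-\alpha_n(f(z)-z)\|\le(1-\mu\alpha_n)\|x_n-z\|,$$
we have
$$s_{n+1}\le(1-\mu\alpha_n)s_n+2\alpha_nh_n.\tag{3.1}$$
Expanding the square of the convex combination in (1.2) and using Lemma 2.1 also gives
$$s_{n+1}\le s_n+K\alpha_n-\gamma_n\|x_n-u_n\|^2-\beta_n\gamma_n\|x_n-T_{l_n}u_n\|^2.$$
Define
$$d_n=2^{-n}+\|x_{n+1}-x_n\|+\|x_n-u_n\|+\|x_n-T_{l_n}u_n\|.$$
These numbers satisfy the hypothesis of Lemma 2.6. Moreover, $\inf\beta_n\gamma_n>0$ and $\|x_{n+1}-x_n\|\le K\alpha_n+\|x_n-T_{l_n}u_n\|$. Summing over a finite interval $W$ gives
$$\sum_{n\in W}d_n^2\le K(1+\alpha(W)),\qquad\alpha(W):=\sum_{n\in W}\alpha_n.\tag{3.2}$$

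*Step 2. For fixed $\varepsilon,L>0$, we have $\alpha\{n\in W:h_n>\varepsilon\}\to0$ as $\min W\to\infty$, uniformly over intervals with $\alpha(W)\le L+1$.*

Otherwise there are disjoint such intervals $W_j$, tending to infinity, on which this mass is at least some $c>0$. Put $\bar\alpha_j=\max_{W_j}\alpha_n$. By (3.2), at most $K\bar\alpha_j^{-1/2}$ indices of $W_j$ have $d_n^2>\bar\alpha_j^{1/2}$. Their $\alpha$-mass tends to zero. Let
$$E=\bigcup_j\{n\in W_j:h_n>\varepsilon,\ d_n^2\le\bar\alpha_j^{1/2}\}.$$
Eventually $\alpha(E\cap W_j)\ge c/2$. Since $\alpha_n=o(a_n)$, it follows that $a(E\cap W_j)\to\infty$.

Along $E$ we have $d_n\to0$. Thus each weak cluster point $w$ along $E$ lies in $EP(\Phi)$ and satisfies $\langle f(z)-z,w-z\rangle\ge\varepsilon$. As $z=P_\Omega f(z)$, this forces $w\notin F$. Lemma 2.7 now gives condition (ii) of Lemma 2.3 for some $\theta\neq0$, contrary to (CAP).

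*Step 3. Strong convergence.* For large $n$, choose an interval $W$ ending at $n-1$ with $L\le\alpha(W)\le L+1$. Iterating (3.1) over $W$ yields
$$s_n\le Ke^{-\mu L}+2\varepsilon/\mu+K\alpha\{k\in W:h_k>\varepsilon\}.$$
Let $n\to\infty$, then $L\to\infty$ and $\varepsilon\to0$. We get $x_n\to z$. Since $\|u_n-z\|\le\|x_n-z\|$, also $u_n\to z$.

*Step 4. The form of the counterexample.* Suppose that (CAP) fails at $\theta$ and that the times are rationally independent. Write $V_n=V_n(\theta)$, and choose $\varphi_n\in(-\pi,\pi]$ congruent to $\theta l_n$ modulo $2\pi$. Then $\varphi_n^2\le3V_n$. The number $2\pi/\theta$ has at most one expression as a finite rational combination of the $l_n$. Hence $2\pi,\varphi_{n_0},\varphi_{n_0+1},\dots$ are rationally independent for some $n_0$.

Let $C=H=\ell_2(\mathbb C^2)$, with the real inner product. Positive integers $N_k,N_k'$, $k\ge1$, will be chosen below. Let $T_t$ multiply the two coordinates of block $k$ by $e^{iN_k\theta t}$ and $e^{iN_k'\theta t}$. Then $F=\{0\}$. Put
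$$c_k=2^{-(k+1)/2},\qquad(b_k,b_k')=\frac{(N_k',N_k)}{\sqrt{N_k^2+N_k'^2}}.$$
Let $e$ have $k$-th block $(c_k,c_k)$. Let $v_k$ have $k$-th block $(ib_k,-ib_k')$ and all other blocks zero. The vectors $e,v_1,v_2,\dots$ are orthonormal. Let $M$ be their closed real span, let $P=P_M$, and put
$$\Phi(x,y)=\operatorname{dist}(y,M)-\operatorname{dist}(x,M).\tag{3.3}$$
This bifunction satisfies (A1)–(A4), and $EP(\Phi)=M$. For $\|x\|\le1$ we have $S_1x=Px$, because
$$\Phi(Px,y)+\langle y-Px,Px-x\rangle=\|y-Py\|-\langle y-Py,x-Px\rangle\ge0.$$

Define
$$A_{kn}=2-\cos N_k\varphi_n-\cos N_k'\varphi_n,\qquad B_{kn}=c_k(b_k\sin N_k\varphi_n-b_k'\sin N_k'\varphi_n).$$
Taking inner products shows that
$$\begin{aligned}PT_{l_n}e&=\Big(1-\sum_kc_k^2A_{kn}\Big)e+\sum_kB_{kn}v_k,\\ PT_{l_n}v_k&=-B_{kn}e+(1-A'_{kn})v_k,\qquad0\le A'_{kn}\le A_{kn}.\end{aligned}\tag{3.4}$$
Since $b_kN_k=b_k'N_k'$, the term of $B_{kn}$ that is linear in $\varphi_n$ cancels. So there is $K_k$, depending only on $N_k,N_k'$, with
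$$A_{kn}+|B_{kn}|\le K_kV_n,\qquad\forall n.\tag{3.5}$$

*Step 5. A recurrent trajectory with summable errors.* For $j=0,1,2,\dots$ we choose a function $g^j$ and then, if $j\ge1$, the integers $N_j,N_j'$.

Take $g^j$ from Lemma 2.3(iii) with
$$\delta=\delta_j=4^{-j}\Big(1+\sum_{1\le k<j}K_k\Big)^{-1}.$$
Place its support beyond $n_0$ and beyond all earlier supports, leaving a nonempty gap. Put
$$E_j=\{n:g^j_n=g^j_{n+1}=1\},\qquad m_j=\max E_j,\qquad\bar m_j=\max\operatorname{supp}g^j.$$
Then $a(E_j)>4^j$. Write $g=\sum_jg^j$ and $\omega_n=\frac\pi2(1-g_n)$. At stage $j$, these are already determined for $n\le\bar m_j$.

For $j\ge1$, put
$$J_j=[m_{j-1},m_j),\qquad\psi_n=3(\omega_{n+1}-\omega_n)/c_j\quad(n\in J_j).$$
By Lemma 2.2, choose $N_j$ so that $e^{iN_j\varphi_n}$ is close to $e^{i\psi_n}$ on $J_j$, and close to $1$ on the rest of $[n_0,\bar m_j]$. Next choose $N_j'$ so that $e^{iN_j'\varphi_n}$ is close to $1$ on $[n_0,\bar m_j]$, and so large that $b_j$ is close to $1$. Both $1-\cos\psi$ and $|\sin\psi-\psi|$ are at most $\psi^2/2$. Sufficiently close approximations therefore give
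$$\sum_{n\in J_j}\big(A_{jn}+|B_{jn}-c_j\psi_n|\big)+\sum_{n\in[n_0,\bar m_j]\setminus J_j}\big(A_{jn}+|B_{jn}|\big)\le2^{-j}+\sum_{n\in J_j}\psi_n^2.\tag{3.6}$$
The right side is $O(2^{-j})$, since $\sum_{J_j}\psi_n^2\le Kc_j^{-2}(\delta_{j-1}+\delta_j)$. This completes the induction.

Define unit vectors
$$y_n=(\cos\omega_n)e+(\sin\omega_n)v_j,\qquad m_{j-1}\le n\le m_j.$$
The two definitions at $m_j$ agree, as both give $e$. Put $\rho_n=y_{n+1}-\frac23y_n-\frac13PT_{l_n}y_n$. For $n\in J_j$, Taylor's formula and (3.4) give
$$\|\rho_n\|\le|\omega_{n+1}-\omega_n|^2+A_{jn}+|B_{jn}-c_j\psi_n|+\cos\omega_n\sum_{k\ne j}\big(A_{kn}+|B_{kn}|\big).$$
The first term is summable in $n$. The terms involving a pair $(k,n)$ with $n\le\bar m_k$, including those with $k=j$, are summable by (3.6). Any remaining term vanishes unless $g_n>0$, and then $n$ lies in the support of a function chosen after stage $k$. By (3.5), these terms total at most $\sum_j\delta_j\sum_{k<j}K_k<\infty$. Hence
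$$\sum_n\|\rho_n\|<\infty.\tag{3.7}$$

*Step 6. Divergence.* Take $f\equiv e$, $x_1=0$, $r_n=1$, $\beta_n=2/3$ and $\gamma_n=1/3-\alpha_n$. Let $\alpha_n=4^{-j}a_n$ for $n\in E_j$, $j\ge1$, and $\alpha_n=2^{-n-1}a_n$ otherwise. These parameters are admissible, and $\alpha_n=o(a_n)$.

All iterates lie in the unit ball. Thus $u_n=Px_n$ and
$$u_{n+1}=\alpha_ne+\tfrac23u_n+(\tfrac13-\alpha_n)PT_{l_n}u_n.$$
The vectors $y_n$ satisfy this recursion with error $\rho_n'=\rho_n-\alpha_n(e-PT_{l_n}y_n)$. For $n\in E_j$, $j\ge1$, we have $y_n=y_{n+1}=e$, so $e-PT_{l_n}y_n=3\rho_n$. The remaining weights are summable. Therefore $\sum\|\rho_n'\|<\infty$. From
$$\|u_{n+1}-y_{n+1}\|\le(1-\alpha_n)\|u_n-y_n\|+\|\rho_n'\|$$
we conclude that $u_n-y_n\to0$.

Consequently $\langle x_n,e\rangle=\langle u_n,e\rangle$ tends to $1$ along $\bigcup E_j$, and to $0$ along the gaps between the supports. So $\{x_n\}$ does not converge weakly. □

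**Remark 3.1.** A square-summable change of the times does not change the sets of finite capacity. Every sequence can be made rationally independent by such a change. Thus, for arbitrary times, (CAP) holds if and only if all nonnegative square-summable perturbations of $\{l_n\}$ are $a$-universal.

Both corollaries below use the following planar example.

**Example 3.1.** Suppose that, for some $\theta\ne0$, disjoint finite intervals $I_j$ satisfy $\sum_{I_j}V_n(\theta)\to0$ and $1\le a(I_j)\to\infty$. Take $H=C=\mathbb C$, $T_tx=e^{i\theta t}x$, and (3.3) with $M=\mathbb R$. Let $f\equiv1$, $x_1=0$, $r_n=1$ and $\beta_n=2/3$. Put $\alpha_n=a_n/(4\sqrt{a(I_j)})$ on $I_j$, and $\alpha_n=2^{-n-1}a_n$ elsewhere. Then
$$0\le1-u_{n+1}\le(1-\alpha_n)(1-u_n)+V_n(\theta).$$
Hence $\limsup u_n=1$, although $\Omega=\{0\}$.

The first corollary identifies the times for which (UARC) can simply be deleted. It also treats the unanchored scheme, whose single-mapping form is due to Tada and Takahashi [16].

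**Corollary 3.1.** Consider the condition
$$\text{for every }\theta\ne0\text{ there is }N\text{ with }\ \liminf_{n\to\infty}\sum_{k=n}^{n+N}V_k(\theta)>0.\tag{NR}$$

(1) For arbitrary $l_n\ge0$, the conclusion of Theorem 1.1 holds for all problems, contractions, starting points and admissible parameters if and only if (NR) holds.

(2) Let $\beta_n\in(0,1)$ and $r_n>0$ satisfy (1.3). Under (NR), the sequence
$$x_{n+1}=\beta_nx_n+(1-\beta_n)T_{l_n}S_{r_n}x_n\tag{3.8}$$
converges weakly to a point of $\Omega$ for every problem. If (NR) fails and the times are rationally independent, then (3.8) diverges weakly in some example with $\beta_n=2/3$ and $r_n=1$.

**Proof.** Let $a_n\equiv1$. If $g$ has finite energy and equals $1$ on an infinite set, then $g_{n+k}\to1$ along that set for each fixed $k$. This contradicts (NR), so (NR) implies (CAP).

If (NR) fails, there are arbitrarily long and late intervals with arbitrarily small $\sum V_n(\theta)$. Trapezoidal functions on them satisfy Lemma 2.3(iii), so (CAP) fails. Example 3.1 also applies to these intervals. This proves (1).

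For (3.8), the computation of Step 1 shows that $\sum d_n^2<\infty$ and that $\|x_n-p\|$ is nonincreasing for each $p\in\Omega$. All weak cluster points lie in $EP(\Phi)$. If $x_n\rightharpoonup w\notin F$ along an infinite set $E$, then Lemmas 2.7 and 2.3, with $W_j=[1,j]$, contradict (CAP). So all weak cluster points lie in $\Omega$. For two of them, $p$ and $q$, the sequence $\langle x_n,p-q\rangle$ converges, which forces $p=q$.

For the converse, use Steps 4 and 5. While $\|x_n\|\le1$, the vectors $Px_n$ evolve by the operators $\frac23\mathrm{id}+\frac13PT_{l_n}$. These are invertible and nonexpansive on $M$. By (3.7), choose $N\ge m_0$ with $\sum_{n\ge N}\|\rho_n\|<1/4$. Choose $\lambda>0$ and $x_1\in M$ with $\|x_1\|\le1$ and $Px_N=\lambda y_N$. Then $\|Px_n-\lambda y_n\|\le\lambda/4$ for $n\ge N$. Thus $\langle x_n,e\rangle$ is infinitely often at least $3\lambda/4$, and infinitely often at most $\lambda/4$. □

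For instance, $l_n=n^2+\sqrt2\,n$ satisfies (NR) with $N=2$. Otherwise, second and first differences would give $e^{2i\theta}=e^{i\theta(1+\sqrt2)}=1$, which forces $\theta=0$.

**Corollary 3.2.** Let $0<\nu<1$, $\xi\ge0$ and $0\le b\le1$. Put $l_n=(n+\xi)^\nu$ and $a_n=n^{-b}$.

(1) Suppose that the times are rationally independent, as they are for all but countably many $\xi$. Then they are $a$-universal if and only if
$$b\ge1-\nu\quad\text{or}\quad b>\tfrac23.$$

(2) For every $\xi$, the times are $a$-universal within the class of finite-dimensional problems if and only if
$$b\ge\tfrac23(1-\nu).$$

**Proof.** The analytic functions $\xi\mapsto(n+\xi)^\nu$ are linearly independent, since they have distinct singularities. Each nontrivial rational combination therefore has at most countably many zeros. This proves the assertion about $\xi$.

Fix $\theta>0$. For large $j$, define $t_j$ by $\theta(t_j+\xi)^\nu=2\pi j$, and put
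$$L_j=t_j^{1-\nu},\qquad Q_j=\{n:-\pi<\theta l_n-2\pi j\le\pi\}.$$
The implied constants below may depend on $\theta,\nu,\xi$. We have $|Q_j|\asymp L_j$ and $V_n(\theta)\asymp((n-t_j)/L_j)^2$ on $Q_j$. Hence
$$\sum_{n\in A}V_n(\theta)\gtrsim|A|^3L_j^{-2}\qquad(A\subset Q_j,\ |A|\ge2).\tag{3.9}$$

(1) Let $g$ have finite energy and equal $1$ on $E$, and put $e_j=|E\cap Q_j|$. If $e_j>0$, take an interval of $\lceil\sqrt{L_j}\rceil$ points in $Q_j$ that meets $E$. Either $g\ge1/2$ throughout it, or $g$ varies there by at least $1/2$. By (3.9) or the Cauchy–Schwarz inequality, the interval carries energy $\gtrsim L_j^{-1/2}$. Together with (3.9) for $E\cap Q_j$, this gives
$$\sum_{j:\,e_j>0}\big(L_j^{-1/2}+e_j^3L_j^{-2}\big)<\infty.$$

Now $a(E)<\infty$ exactly when $\sum e_jt_j^{-b}<\infty$. If $b\ge1-\nu$, this follows from $e_j/L_j\le L_j^{-1/2}+e_j^3L_j^{-2}$. If $b>2/3$, put $w_j=L_jt_j^{-3b/2}$. Then $\sum w_j$ converges together with $\sum n^{-3b/2}$, and Hölder's inequality gives
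$$\sum e_jt_j^{-b}\le\Big(\sum e_j^3L_j^{-2}\Big)^{1/3}\Big(\sum w_j\Big)^{2/3}<\infty.$$
So (CAP) holds in both cases.

Suppose instead that $b<1-\nu$ and $b\le2/3$. Failure of (CAP) passes to smaller $b$, so we may assume $b\ge\frac23(1-\nu)$. Then $w_j\asymp j^s$ with $-1\le s\le0$. In each late dyadic range of $j$, select indices whose $w_j$ have sum $\asymp1$. For the selected indices put
$$e_j=\lceil L_jt_j^{-b/2}/\log j\rceil.$$
Eventually $e_j\ge\sqrt{L_j}$. Over the selected indices,
$$\sum e_j^3L_j^{-2}\asymp\sum\frac{w_j}{(\log j)^3}<\infty,\qquad\sum e_jt_j^{-b}\asymp\sum\frac{w_j}{\log j}=\infty.$$
Take a trapezoid of slope $1/e_j$ that equals $1$ on the $e_j$ integers nearest to $t_j$. For large $j$ it is supported in $Q_j$, and its energy is
$$O(1/e_j+e_j^3L_j^{-2})=O(e_j^3L_j^{-2}).$$
The sum of these trapezoids violates (CAP). Theorem 3.1 now gives (1).

(2) If $b<\frac23(1-\nu)$, choose $b'$ strictly between these numbers. Example 3.1 applies to intervals of $\lceil t_j^{b'}\rceil$ points centered at $t_j$.

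Let $b\ge\frac23(1-\nu)$ and $\dim H<\infty$. Suppose that $\operatorname{dist}(x_{n_j},\Omega)\ge2c>0$ along a subsequence. Since $\alpha_n=o(n^{-2(1-\nu)/3})$, after thinning the subsequence we can choose disjoint intervals $W_j$ ending at $n_j$ with
$$\alpha(W_j)\to0,\qquad|W_j|\,n_j^{-2(1-\nu)/3}\to\infty,\qquad|W_j|\,n_j^{\nu-1}\to0.$$
The distance to $\Omega$ increases by at most $K\alpha_n$ at step $n$. So it is eventually at least $c$ throughout $W_j$.

Let $E$ consist of the $n\in W_j$ with $d_n^2\le|W_j|^{-1/2}$. By (3.2), $|E\cap W_j|/|W_j|\to1$. The weak cluster points along $E$ are norm cluster points, so they lie in $EP(\Phi)\setminus F$. Lemma 2.7, with unit weights, gives a frequency $\theta$ and sets $E_j\subset W_j$ of bounded capacity with $\limsup|E_j|/|W_j|>0$. We may take $\theta>0$. Eventually $W_j$ meets at most two of the cells $Q_k$. By (3.9), the capacities are then unbounded, a contradiction.

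Thus $\operatorname{dist}(x_n,\Omega)\to0$, and hence $\limsup h_n\le0$. Step 3 gives $x_n\to z$ and $u_n\to z$. □

**Remark 3.2.** For $l_n=\sqrt{n+\xi}$, with $\xi$ outside a countable set, the sharp power requirement is $\alpha_n=o(n^{-1/2})$ in general Hilbert spaces. In finite dimensions it is only $\alpha_n=o(n^{-1/3})$.

**Remark 3.3.** Theorem 3.1 describes classes $\alpha_n=o(a_n)$, not individual weight sequences. For rationally dependent times, we claim necessity of (CAP) only in the forms given in Remark 3.1 and Corollary 3.1(1).

Some arithmetic hypothesis is needed in Corollary 3.1(2), as an argument in the style of Dye and Reich [8] shows. Let $l_n=\sqrt2$ when $n$ is a square, and $l_n=1$ otherwise. Then (NR) fails at $\theta=2\pi$. In (3.8) we have $d_n\to0$, so demiclosedness puts every weak cluster point $w$ in $F(T_1)\cap EP(\Phi)$. By [15], the cluster points along the squares lie in $\Omega$, so $x_n$ converges weakly along the squares to some $p\in\Omega$. The distance $\|x_n-w\|$ does not increase from any index up to the next square. With $r=\lim\|x_n-p\|$, this gives $r^2+\|w-p\|^2\le r^2-\|w-p\|^2$. Hence $w=p$, and (3.8) converges weakly for every problem.
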